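# A Proof of Strekalovsky's Global Maximum Condition by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovsky's criterion for a global maximum of a proper lower semicontinuous convex functional on a reflexive Banach space is derived from the existence of a nearest point and one separation of convex sets. No multiplier rule, continuity theorem for convex functions, or existence theorem for subgradients is used. As in the original, sufficiency assumes that the tested point does not minimize the functional on the whole space. The feasible set need only lie in the domain of the functional, rather than in its interior, and a small change covers all Banach spaces. Conditions for control problems with a compact reachable set are deduced, using Pontryagin's principle when terminal constraints or nonlinear dynamics are present.

**Key words:** Convex maximization, global optimality conditions, separation, Pontryagin's principle.

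## 1. Introduction

In [1], continuing [2], Strekalovsky characterized the global maximizers $z$ of a convex functional $f$ through the subgradients of $f$ on the level surface $f(y)=f(z)$. This criterion is Theorem 1 of [1], and all the other theorems of that paper are deduced from it. Variants and related conditions are studied in [3–6].

The substance of the criterion is an existence statement. Given $f(v)<f(z)<f(u)$, one must find a point $y$ on the level surface and a subgradient $y^*$ at $y$ with $\langle y^*,u-y\rangle>0$.

The proof in [1] projects $u$ onto the set $\{f\leqslant f(z)\}$. It then applies the nonsmooth multiplier rule, uses the formula for the subdifferential of the norm, and excludes two degenerate cases.

The shortest earlier argument known to us, which we recall from the subsequent literature (cf. [3, 4]), takes for $y$ the point where the segment $[v,u]$ crosses the level surface. Every subgradient there satisfies $\langle y^*,v-y\rangle<0$, and hence $\langle y^*,u-y\rangle>0$. For differentiable $f$, or if the existence of a subgradient at $y$ is granted, we claim no improvement on this. In the generality of [1], however, that argument rests on four facts (see [7] for the last two):

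- (a) $f$ is continuous along the segment, so that $y$ exists;
- (b) $y$ is interior to $\operatorname{dom}f$;
- (c) $f$ is continuous on $\operatorname{int}\operatorname{dom}f$, by Baire's theorem;
- (d) $f$ has a subgradient at each point of continuity, by a separation argument for the epigraph.

The proof below keeps the nearest point of [1] and adds only a separation argument of the size needed for (d) alone. The epigraph is separated from a half-cylinder over a ball centred at $u$. The resulting hyperplane places $y$ on the level surface, supplies the subgradient, and gives the strict inequality. Facts (a)–(c) and the multiplier analysis are not needed.

The criterion is proved first, in Section 2. Next, Section 3 applies it to systems linear in the state. Finally, Section 4 treats nonlinear systems with terminal constraints. These applications follow the scheme of [1].

All spaces are real. We write $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ and $\operatorname{epi}f=\{(x,r)\in X\times R\mid f(x)\leqslant r\}$. For $y\in\operatorname{dom}f$, the set $\partial f(y)$ consists of those $y^*\in X^*$ for which $f(x)\geqslant f(y)+\langle y^*,x-y\rangle$ on $X$. The proof of Theorem 1 quotes just two results.

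**(N)** In a reflexive Banach space, a nonempty closed convex set contains a point nearest to any given point [8, Corollary 3.23].

**(S)** If $P$ and $Q$ are disjoint nonempty convex sets in a normed space and $P$ is open, then there are a continuous linear functional $\ell$ and a number $\gamma$ with $\ell<\gamma$ on $P$ and $\ell\geqslant\gamma$ on $Q$ [9, Theorem 3.4].

## 2. The Abstract Maximization Problem

Let $X$ be a Banach space and let $f:X\to R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The problem is

$$f(x)\to\max,\quad x\in D,\tag{1}$$

where the only requirement on the set $D$ is

$$D\subset\operatorname{dom}f.\tag{2}$$

In [1] the stronger inclusion $D\subset\operatorname{int}\operatorname{dom}f$ is assumed.

THEOREM 1. *Let $X$ be reflexive and $z\in D$. If $z$ is a global solution of (1), then*

$$\langle y^*,x-y\rangle\leqslant0\quad\text{whenever}\quad f(y)=f(z),\ \ y^*\in\partial f(y),\ \ x\in D.\tag{E.1}$$

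*Conversely, (E.1) implies that $z$ is a global solution, provided that*

$$\exists v\in X:\ f(v)<f(z).\tag{H}$$

*Proof.* Put $c=f(z)$.

(1) If $z$ is a global solution, then $\langle y^*,x-y\rangle\leqslant f(x)-c\leqslant0$.

(2) Let (E.1) and (H) hold, and suppose that some $u\in D$ lies outside the closed convex set $S=\{x\mid f(x)\leqslant c\}$. Let $y$ be a point of $S$ nearest to $u$, and let $B$ be the open ball with centre $u$ and radius $\|y-u\|$. Then

$$B\text{ is open and convex},\quad u\in B,\quad B\cap S=\emptyset,\quad y\in S\cap\operatorname{cl}B.\tag{3}$$

Since $f>c$ on $B$, the open convex set $B\times(-\infty,c)$ misses $\operatorname{epi}f$. Separate the two sets by (S), with $\ell(x,r)=\langle x^*,x\rangle+\beta r$. They contain $(u,c-1)$ and $(u,f(u))$ respectively, so $\beta>0$. Thus the continuous affine function $a(x)=(\gamma-\langle x^*,x\rangle)/\beta$ satisfies

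$$a\leqslant f\ \text{ on }X,\qquad a\geqslant c\ \text{ on }\operatorname{cl}B.$$

At the point $y$ this gives

$$c\leqslant a(y)\leqslant f(y)\leqslant c.$$

Hence $f(y)=c$ and $a(x)=c+\langle y^*,x-y\rangle$ with $y^*\in\partial f(y)$. By (E.1), $a(u)\leqslant c$. So the affine function $a$ attains its minimum over the open set $B$, and is therefore constant. Then $f\geqslant a\equiv c$, contrary to (H). □

The ball entered the argument only through (3). A set with these properties exists without reflexivity.

THEOREM 2. *Theorem 1 holds in every Banach space $X$.*

*Proof.* Ekeland's principle [10] states that a lower semicontinuous real function $\varphi$, bounded below on a nonempty complete metric space $(S,d)$, admits for each $\varepsilon>0$ a point $y$ with $\varphi(x)+\varepsilon d(x,y)\geqslant\varphi(y)$ for all $x\in S$. Take $S$ and $u$ as above, $\varphi(x)=\|x-u\|$ and $\varepsilon=1/2$. Then the open convex set

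$$B=\{x\in X\mid\|x-u\|+\tfrac12\|x-y\|<\|y-u\|\}$$

misses $S$. It contains $y+t(u-y)$ for $0<t\leqslant1$, because the left side equals $(1-t/2)\|y-u\|$ there. Thus (3) holds, and the rest of the proof is unchanged. □

NOTES. (1) The separation step is the classical proof of the sandwich theorem, applied to $f$ and the concave function equal to $c$ on $B$ and to $-\infty$ elsewhere. The set $B$ in Theorem 2 is the interior of a petal in the sense of Penot [11]. The device of touching a closed set with a convex body and then separating goes back to Bishop and Phelps (see [7]).

(2) A close relative of Theorem 2 is a lemma of Simons (see [12, Lemma 2.14]). If $f(u)>\inf f$, it gives $y$ and $y^*\in\partial f(y)$ with $f(y)<f(u)$ and $\langle y^*,u-y\rangle>0$. It does not prescribe the value $f(y)$, as (E.1) requires.

(3) Put $\sigma(y^*)=\sup\{\langle y^*,x\rangle\mid x\in D\}$. Then (E.1) reads

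$$\sigma(y^*)\leqslant\langle y^*,y\rangle\quad\text{whenever}\quad f(y)=f(z),\ \ y^*\in\partial f(y).\tag{E.2}$$

Since $\langle y^*,x^k\rangle\to\sigma(y^*)$ along every maximizing sequence $\{x^k\}\subset D$ of $y^*$, this also gives Theorem 2 of [1].

EXAMPLE 1. Condition (2) cannot be omitted. Let $X=R$, with $f(x)=-\sqrt{1-x^2}$ on $[-1,1]$ and $f=+\infty$ elsewhere. Take $D=\{1,2\}$ and $z=1$. Then (H) holds, and (E.1) holds because $\partial f(\pm1)=\emptyset$. Yet $f(2)>f(z)$.

EXAMPLE 2. On $X=\ell^2$, with unit vectors $e_n$, let

$$f(x)=\sum_{n\geqslant1}(nx_n-1/n)^2.$$

As the supremum of its partial sums, $f$ is convex and lower semicontinuous. It is finite on the subspace $X_0$ of finitely supported sequences. For $y\in X_0$ and all large $n$,

$$f(y+te_n)-f(y)=n^2t^2-2t.$$

A subgradient at $y$ would therefore satisfy $\langle y^*,e_n\rangle=-2$ for all large $n$, which is impossible for a functional continuous in the $\ell^2$ norm.

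Take $z=0$, $u=-e_1$, $v=e_1$ and $D=\{z,u\}$. Then $f(v)=f(z)-1$ and $f(u)=f(z)+3$. Theorem 1 yields a pair $(y,y^*)$ violating (E.1). The segment argument cannot find one, since $f$ has no subgradient on $[v,u]$.

If $X$ is replaced by the incomplete space $X_0$, then $f$ is finite everywhere and (E.1) holds vacuously, although $z$ is not a solution. So completeness cannot be omitted either, even when $D\subset\operatorname{int}\operatorname{dom}f$.

## 3. Control of a System Linear in the State

Let $T=[t_0,t_1]$, let $U\subset R^r$ be nonempty and compact, and let $\mathcal U$ be the set of measurable controls $u:T\to U$. For a convex function $g:R^n\to R$ we study the problem

$$g(x(t_1))\to\max,\qquad\dot x=A(t)x+b(u(t),t),\quad x(t_0)=x^0,\quad u\in\mathcal U.\tag{4}$$

The matrix $A$ has entries in $L_\infty(T)$. The function $b$ is continuous in $u$, measurable in $t$, and bounded on $U$ by an integrable function of $t$. We denote the trajectory by $x(\cdot,u)$.

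For a solution $\psi$ of $\dot\psi=-A^*\psi$, integration of $\frac{d}{dt}\langle\psi,x\rangle=\langle\psi,b\rangle$ gives

$$\langle\psi(t_1),x(t_1,u)\rangle=\langle\psi(t_0),x^0\rangle+\int_T\langle\psi(t),b(u(t),t)\rangle\,dt.\tag{5}$$

Given $y^*\in R^n$, take $\psi(t_1)=y^*$ and fix any control $u_{y^*}\in\mathcal U$ with

$$\langle\psi(t),b(u_{y^*}(t),t)\rangle=\max_{\omega\in U}\langle\psi(t),b(\omega,t)\rangle\quad\text{a.e. on }T.\tag{6}$$

One exists because a Carathéodory function on a compact set has a measurable selection of maximizers [13, Chapter 8].

THEOREM 3. *Let $w\in\mathcal U$ and $z=x(t_1,w)$. For $w$ to be globally optimal in (4) it is necessary, and when $g(z)>\inf_{R^n}g$ also sufficient, that*

$$\langle y^*,x(t_1,u_{y^*})-y\rangle\leqslant0\quad\text{whenever}\quad g(y)=g(z),\ \ y^*\in\partial g(y).\tag{E.3}$$

*Proof.* Let $D=\{x(t_1,u)\mid u\in\mathcal U\}$. By (5) and (6), $\sigma(y^*)=\langle y^*,x(t_1,u_{y^*})\rangle$. Thus (E.3) is (E.2), and Theorem 1 applies. □

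For differentiable $g$ and $b$ affine in $u$, this is the condition of [1, Theorem 3], with the sign of $\psi$ reversed. The hypothesis (H.1) printed there asks for $g(p)>\inf g$ at some reachable point $p$. It has to be read with $p=z$, as the next example shows.

EXAMPLE 3. Let $\dot x=u$, $x(0)=0$, $|u|\leqslant1$, $T=[0,1]$ and $g(x)=x^2$. For $w\equiv0$ the level surface is $\{0\}$ and $g'(0)=0$, so (E.3) holds. The point $p=1$ is reachable and $g(1)>\inf g$, but $w$ is not optimal.

## 4. A Nonlinear System with Terminal Constraints

With the same set $\mathcal U$, the problem is now

$$g_0(x(t_1))\to\max,\qquad\dot x=F(x,u(t),t),\quad x(t_0)=x^0,\quad u\in\mathcal U,\tag{7}$$

$$g_i(x(t_1))\leqslant0\quad(1\leqslant i\leqslant m),\qquad g_i(x(t_1))=0\quad(m<i\leqslant k).\tag{8}$$

Call a control *feasible* if it satisfies (8), and let $D$ be the set of endpoints of feasible controls. We make the following assumptions.

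- $F$ and $F_x$ are continuous in $(x,u)$ and measurable in $t$. For each compact $K\subset R^n$ they are bounded on $K\times U$ by an integrable function of $t$. (This customary hypothesis of the maximum principle is not spelled out in [1].)
- Every $u\in\mathcal U$ generates a trajectory on all of $T$, and the reachable set at $t_1$ is compact.
- The functions $g_1,\dots,g_k$ are locally Lipschitz.
- The function $g_0:R^n\to R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $D$.

A feasible control $u_0$ with trajectory $x_0$ will be called a *$y^*$-extremal* if there exist $(\lambda_0,\dots,\lambda_k)\neq0$ and Clarke subgradients $y_i^*\in\partial_cg_i(x_0(t_1))$, $1\leqslant i\leqslant k$, such that

$$\lambda_0,\dots,\lambda_m\geqslant0,\qquad\lambda_ig_i(x_0(t_1))=0\quad(1\leqslant i\leqslant m),$$

and the solution of

$$\dot\psi=-F_x^*(x_0(t),u_0(t),t)\psi,\qquad\psi(t_1)=\lambda_0y^*-\sum_{i=1}^k\lambda_iy_i^*$$

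satisfies

$$\langle\psi(t),F(x_0(t),u_0(t),t)\rangle=\max_{\omega\in U}\langle\psi(t),F(x_0(t),\omega,t)\rangle\quad\text{a.e. on }T.\tag{9}$$

As in [1], we quote Pontryagin's principle in its nonsmooth form [14, Chapter 5]: *a control that maximizes $\langle y^*,x(t_1,u)\rangle$ among feasible controls is a $y^*$-extremal.*

THEOREM 4. *Under the assumptions of this section, let $w$ be feasible and $z=x(t_1,w)$. For $w$ to be globally optimal in (7), (8) it is necessary, and when $g_0(z)>\inf_{R^n}g_0$ also sufficient, that*

$$\langle y^*,x(t_1,u_0)-y\rangle\leqslant0\tag{E.4}$$

*whenever $g_0(y)=g_0(z)$, $y^*\in\partial g_0(y)$ and $u_0$ is a $y^*$-extremal.*

*Proof.* The set $D$ is nonempty and compact, so $\sigma(y^*)$ is attained at the endpoint of a feasible control. This control is a $y^*$-extremal, and every $y^*$-extremal ends in $D$. Hence $\sigma(y^*)$ is the largest value of $\langle y^*,x(t_1,u_0)\rangle$ over all $y^*$-extremals. Thus (E.4) is (E.2), and Theorem 1 applies. □

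NOTES. (1) This is the condition of [1, Theorem 5], with (H.1) read as in Section 3.

(2) The setting of [1, Theorem 4] has the dynamics (4), convex $g_1,\dots,g_m$ and affine $g_{m+1},\dots,g_k$. The reachable set is then compact by the Lyapunov–Aumann theorem on integrals of integrably bounded, measurable, compact-valued maps [13, Chapter 8].

In this case one $y^*$-extremal with $\lambda_0>0$ is enough to test (E.4) for that $y^*$. Indeed, let $p_0$ be its endpoint and let $p\in D$. By (5) and (9), $\langle\psi(t_1),p-p_0\rangle\leqslant0$, so

$$\lambda_0\langle y^*,p-p_0\rangle\leqslant\sum_{i=1}^k\lambda_i\langle y_i^*,p-p_0\rangle\leqslant\sum_{i=1}^k\lambda_i\big(g_i(p)-g_i(p_0)\big)\leqslant0.$$

Therefore $\langle y^*,p_0\rangle=\sigma(y^*)$.
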